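# A Short Proof for Differentially Private High-dimensional Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Shukla (2024) states that an $s$-sparse linear contextual bandit can be learned under joint differential privacy with regret $\mathcal O(s^{3/2}\log^3T/\varepsilon)$ under a margin condition and $\mathcal O(s^{3/2}\sqrt T\log^2T/\varepsilon)$ without it. We give a short proof of these guarantees, with pure privacy and with the dependence on the dimension made explicit. An entropic term in the LASSO penalty makes the minimizer stable in $\ell_1$ on every dataset. It then suffices to add Laplace noise and keep the $s$ largest coordinates. The algorithm differs from the one printed in that paper, which we show can have linear regret.

## 1 Introduction

In a linear contextual bandit, a learner repeatedly sees one feature vector per arm, selects an arm, and receives a noisy linear function of its features. In the high-dimensional version there are $d$ features, possibly far more than the horizon $T$, and only $s$ of them affect the reward.

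When each round concerns a person, such as a patient in a trial, both features and rewards are sensitive. Joint differential privacy lets that person's own action use her data, but limits what all the other actions reveal about it.

### 1.1 Our Contributions

The main result of Shukla (2024, Theorems 1–3) is that one algorithm is $(\varepsilon,\delta)$-jointly private and attains the two rates in the abstract. Under the same assumptions, we prove that an algorithm we call CurvedLASSO is $(\varepsilon,0)$-jointly private (Theorem 1) and has regret

$$
\mathcal O\!\left(\frac{s^{3/2}\log^2(ed)\,\log T}{\varepsilon}\right)
\qquad\text{and}\qquad
\mathcal O\!\left(s^{3/4}\log(ed)\sqrt{T/\varepsilon}\right)
$$

with and without the margin condition (Theorems 2 and 3). As in the original headline rates, the number of arms $K$ and the constants in the assumptions are suppressed. Our bounds imply those rates for every fixed $d$, and uniformly over $d\le T^c$ for any constant $c$. The algorithm solves at most $\log_2T$ convex programs.

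The proof rests on two short calculations: strong convexity gives privacy, and first-order optimality gives accuracy. It needs no support recovery, minimum signal strength, eigenvalue bound for the empirical design, sparse vector technique, tree aggregation or composition theorem. We quote only the Laplace mechanism and the Hoeffding–Azuma inequality for vectors.

We depart from the printed statements in three ways. Section 6 shows that a correction is needed in each case.

1. We change the algorithm, because the printed PrivateLASSO can have linear regret.
2. We display a dependence on $d$. The original explicit bounds contain a term linear in $d$, which their $\mathcal O(\cdot)$ forms omit.
3. Our margin bound has the factor $\binom K2$ where the original has $K-1$.

We do not treat the separate minimax lower bound stated in that paper.

### 1.2 Related Work

The assumptions come from the non-private LASSO bandits of Oh, Iyengar and Zeevi (2021) and Ariu, Abe and Proutière (2022). Lemma 2 is the argument of Oh et al. Our use of the margin condition follows Goldenshluger and Zeevi (2013). Shariff and Sheffet (2018) brought joint privacy to linear bandits, and Han et al. (2022) gave a private high-dimensional bandit based on online Frank–Wolfe.

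Besides Shukla's paper, the closest work is FLIPHAT (Chakraborty, Roy and Basu, 2024), from which we take the schedule of doubling episodes that discard old data. FLIPHAT runs the noisy iterative hard thresholding of Cai, Wang and Zhang (2021). Its analysis requires private top-$s$ selection, composition across iterations, a convergence theorem, and two-sided sparse eigenvalue bounds for the empirical design. One perturbed minimization replaces these steps here. Under its different assumptions and with $\delta>0$, FLIPHAT has an additive privacy cost, which is better than the multiplicative cost in Shukla's bounds and ours. Private recovery of the LASSO support (Thakurta and Smith, 2013; Gu and Cai, 2026) is another route, but requires a minimum signal strength.

Our estimator combines known ingredients. Perturbing a strongly convex minimizer is the method of Chaudhuri, Monteleoni and Sarwate (2011). Jain and Thakurta (2014) used entropic regularization for private learning. Ghazi et al. (2024) post-processed a perturbed minimizer to exploit the small $\ell_\infty$ norm of the noise, for losses with sparse gradients. Our function $\varphi$ is the generalized entropy of Shao, Sivrikaya and Albayrak (2022). Lemma 4 uses the usual LASSO basic inequality (Bühlmann and van de Geer, 2011) and a standard thresholding estimate (Blumensath and Davies, 2009).

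## 2 Model and Preliminaries

**Notation.** For $v\in\mathbb R^d$ and $I\subseteq[d]$, the vector $v_I$ equals $v$ on $I$ and zero elsewhere. The map $H_s$ keeps the $s$ entries of largest magnitude and zeroes the rest. We write $a_+=\max(a,0)$.

The contexts $\mathcal X_t=(X_{t,1},\dots,X_{t,K})$ are drawn from a law $\mathcal D$, independently of the past. Playing arm $k_t$ yields $r_t=\langle X_{t,k_t},\theta\rangle+\eta_t$, where $\eta_t$ has mean zero given the past, $\mathcal X_t$ and $k_t$. The support $S$ of $\theta$ has size at most a known $s\in[d]$. The regret is

$$
\mathcal R(T)=\sum_{t=1}^T\mathbb E\,g_t,\qquad g_t=\max_k\langle X_{t,k}-X_{t,k_t},\theta\rangle .
$$

### 2.1 Model Assumptions

**Assumption 1 (Boundedness).** For known constants, $\|\theta\|_2\le C_\theta$, $|r_t|\le C_r$ and $\|H_s(X_{t,k})\|_2\le C_1$.

Shukla bounds the contexts on somewhat larger index sets. We need only sets of size $s$.

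The next two assumptions are misprinted in Shukla's paper, so we follow their source, Oh et al. For $w\ne0$, let $X_{(1)},\dots,X_{(K)}$ be the contexts in increasing order of $\langle X_k,w\rangle$, and put $M_k(w)=\mathbb E\,X_{(k)}X_{(k)}^\top$. Ties, which have probability zero when $\mathcal D$ has a density, are broken uniformly at random.

**Assumption 2 (Relaxed Symmetry).** $\mathcal D(-E)\le C_s\mathcal D(E)$ for every measurable set $E$.

**Assumption 3 (Balanced Covariates).** There is $C_b\ge1$ such that $M_k(w)\preceq C_b\,(M_1(w)+M_K(w))$ for all $w\neq0$ and all $k$.

The usual form imposes this separately on each ordering of the arms. Summing over orderings gives the form above.

**Assumption 4 (Positive Definiteness).** $\Sigma:=\frac1K\sum_k\mathbb E\,X_kX_k^\top\succeq C_pI$ with $C_p>0$.

This is Shukla's Assumption 5, which is imposed on every subset of $[d]$. No separate compatibility condition is needed.

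We will use

$$
\Lambda=\log(ed),\qquad B=\sqrt s\,C_\theta,\qquad G=C_1(2C_1C_\theta+C_r),\qquad \lambda=\frac{C_p}{C_b(1+C_s)},
$$

and the convex set $\Theta=\{v:\|v\|_2\le C_\theta,\ \|v\|_1\le B\}$, which contains $\theta$.

Call a pair $(x,r)$ *admissible* if $\|H_s(x)\|_2\le C_1$ and $|r|\le C_r$. For such a pair, split $x=x'+x''$ with $x'=H_s(x)$. Then

$$
\|x\|_\infty\le C_1,\qquad \|x'\|_2\le C_1,\qquad \|x''\|_\infty\le C_1/\sqrt s. \tag{1}
$$

Hence every $v\in\Theta$ satisfies $|\langle x,v\rangle|\le2C_1C_\theta$ and

$$
\|(\langle x,v\rangle-r)\,x\|_\infty\le G. \tag{2}
$$

### 2.2 Privacy Preliminaries

A record consists of the contexts of one round and the reward that each arm would give. Two streams are *$t$-neighbors* if they differ only in record $t$. The records in these definitions are arbitrary.

**Definition 1.** A randomized map $\mathcal A$ is *$\varepsilon$-differentially private* if $\mathbb P[\mathcal A(\mathcal S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(\mathcal S')\in E]$ for all events $E$ and all inputs $\mathcal S,\mathcal S'$ differing in one entry. A bandit algorithm is *$\varepsilon$-jointly differentially private* if, for every $t$, this inequality holds for $t$-neighbors and the output $(k_u)_{u\ne t}$.

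These properties imply their $(\varepsilon,\delta)$ versions for every $\delta\ge0$. We take $0<\varepsilon\le1$. For a larger budget, run the algorithm with $\varepsilon=1$.

**Proposition 1 (Laplace Mechanism; Dwork et al., 2006).** Suppose that changing one input entry changes an $\mathbb R^d$-valued function $f$ by at most $\varepsilon b$ in $\ell_1$. Let $\zeta$ have independent $\mathrm{Lap}(b)$ coordinates, with density $e^{-|z|/b}/(2b)$. Then $f+\zeta$, and any function of it, is $\varepsilon$-differentially private.

## 3 CurvedLASSO

Episode $\ell=0,1,\dots$ consists of the rounds $2^\ell\le t<2^{\ell+1}$. The algorithm acts greedily with one estimate throughout an episode, and computes the next estimate from that episode alone.

> **Algorithm 1: CurvedLASSO**
>
> Set $w_0=e_1$. For $\ell=0,1,\dots$:
> 1. In each round $t$ of episode $\ell$, play $k_t\in\arg\max_k\langle X_{t,k},w_\ell\rangle$, breaking ties uniformly at random.
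> 2. Let $w_{\ell+1}$ be the output of NoisyFit on the $2^\ell$ pairs $(X_{t,k_t},r_t)$ of this episode.

### 3.1 NoisyFit

With $\tau=B/d$, define

$$
\varphi(a)=\frac1\Lambda\int_0^{|a|}\log(1+z/\tau)\,\mathrm dz,\qquad
\Omega(v)=\sum_{j=1}^d\bigl(|v_j|+\varphi(v_j)\bigr).
$$

The function $\varphi$ is nonnegative, twice continuously differentiable, and zero at the origin. Since $\log(1+d)\le\Lambda$,

$$
|\varphi'(a)|\le1\quad\text{for }|a|\le B,\qquad\qquad \varphi''(a)=\frac1{\Lambda(|a|+\tau)}. \tag{3}
$$

The first property makes $\Omega$ act like the $\ell_1$ penalty in the accuracy proof. The second supplies the curvature needed for privacy.

> **Algorithm 2: NoisyFit**, on a list $\mathcal H$ of $n$ pairs
> 1. Replace every inadmissible pair by $(0,0)$.
> 2. Set $\rho=s^{1/4}/\sqrt{\varepsilon n}$, $\ \mu=5G\Lambda\rho$ and $b=C_\theta\rho$.
> 3. Compute $\hat v=\arg\min_{v\in\Theta}\{L(v)+\mu\Omega(v)\}$, where $L(v)=\frac1{2n}\sum_{(x,r)\in\mathcal H}(\langle x,v\rangle-r)^2$.
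> 4. Return $H_s(\hat v+\zeta)$, where $\zeta$ has independent $\mathrm{Lap}(b)$ coordinates.

The output is almost surely nonzero. Under Assumption 1, Step 1 changes nothing.

## 4 Privacy Guarantees

We first treat one call of the subroutine and then the whole interaction. This section uses no distributional assumption.

**Lemma 1 (Privacy of NoisyFit).** NoisyFit is $\varepsilon$-differentially private.

*Proof.* For $v\in\Theta$ and $y\in\mathbb R^d$, (3) and Cauchy–Schwarz give

$$
\sum_j\varphi''(v_j)y_j^2\ \ge\ \frac{\|y\|_1^2}{\Lambda\sum_j(|v_j|+\tau)}\ \ge\ \frac{\|y\|_1^2}{2\Lambda B}.
$$

The other terms of $F=L+\mu\Omega$ are convex. So $F$ is strongly convex on $\Theta$ in the $\ell_1$ norm, with modulus $\alpha=\mu/(2\Lambda B)$. In particular, $F(v)-F(\hat v)\ge\frac\alpha2\|v-\hat v\|_1^2$ for all $v\in\Theta$.

Let $\tilde L$ and $\tilde v$ be the loss and minimizer after one pair is changed. By (2), $\|\nabla(L-\tilde L)\|_\infty\le2G/n$ on $\Theta$. Adding the strong convexity inequalities for the two objectives gives

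$$
\alpha\|\tilde v-\hat v\|_1^2\le(L-\tilde L)(\tilde v)-(L-\tilde L)(\hat v)\le\frac{2G}n\|\tilde v-\hat v\|_1 .
$$

Thus $\|\tilde v-\hat v\|_1\le4G\Lambda B/(\mu n)=\frac45\varepsilon b$, and Proposition 1 applies. ∎

**Theorem 1 (Privacy of CurvedLASSO).** The sequence of estimates $(w_\ell)$ is $\varepsilon$-differentially private, and the actions are $\varepsilon$-jointly differentially private.

*Proof.* Take two $t$-neighbors, with $t$ in episode $\ell$, and fix the tie-breaking randomness. Under either stream, $(w_0,w_1,\dots)$ is a Markov chain. The two chains have the same transition kernels except from $w_\ell$ to $w_{\ell+1}$.

Given $w_\ell$, the two inputs to NoisyFit differ in at most one pair. By Lemma 1, these two kernels are within a factor $e^\varepsilon$ of each other, and hence so are the laws of the whole chains. The actions $(k_u)_{u\ne t}$ are the same function of the chain under both streams. Averaging over the tie-breaking randomness finishes the proof. ∎

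## 5 Regret Guarantee

Assumptions 1–4 are in force. Section 5.1 bounds the mean squared error of each estimate. Sections 5.2 and 5.3 turn this into regret bounds.

### 5.1 Utility Guarantees

Fix a complete episode $\ell$, of length $n=2^\ell$, and condition on $w_\ell$ and all earlier rounds. The contexts chosen in this episode are then i.i.d. with second moment $M=M_K(w_\ell)$.

**Lemma 2 (Greedy Design).** $M\succeq\lambda I$.

*Proof.* Negating all contexts reverses their order and preserves their outer products. Assumption 2 therefore gives $M_1(w_\ell)\preceq C_sM$. By Assumptions 4 and 3,

$$
C_pI\preceq\Sigma=\frac1K\sum_kM_k(w_\ell)\preceq C_b(1+C_s)M. \qquad∎
$$

The sampling error enters only through

$$
Z=\sup_{v\in\Theta}\|\nabla L(v)-M(v-\theta)\|_\infty .
$$

We bound it with the vector Hoeffding–Azuma inequality (Pinelis, 1994, Theorem 3.5): if $D_1,\dots,D_n$ are martingale differences in a Euclidean space and $\|D_i\|_2\le c$, then $\mathbb P[\|\frac1n\sum_iD_i\|_2>cu]\le2e^{-nu^2/2}$ for all $u>0$.

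**Lemma 3 (Gradient Deviation).** $d\,\mathbb E(Z-\mu)_+^2\le\mu^2$.

*Proof.* The $j$th coordinate of $\nabla L(v)$ is the sample average of

$$
\langle x_jx',v\rangle+\sum_{m=1}^dx_jx''_m\,v_m-x_jr,
$$

whose mean given the preceding rounds is $(M(v-\theta))_j$. By (1), the vectors $x_jx'$ have norm at most $C_1^2$. The scalars $x_jx''_m$ and $x_jr$ are bounded by $C_1^2/\sqrt s$ and $C_1C_r$, respectively.

There are $d(d+2)\le3d^2$ such quantities, and centering at most doubles each bound. So, except with probability $6d^2e^{-nu^2/2}$, each sample average differs from its mean by at most $2u$ times its bound. In that case

$$
Z\le2u\left(C_1^2C_\theta+C_1^2B/\sqrt s+C_1C_r\right)=2uG .
$$

Thus $\mathbb P[Z^2>z]\le6d^2e^{-nz/(8G^2)}$. Since $n\mu^2\ge25G^2\Lambda^2\ge24G^2\Lambda$,

$$
d\,\mathbb E(Z-\mu)_+^2\le d\int_{\mu^2}^\infty\mathbb P[Z^2>z]\,\mathrm dz\le\frac{48d^3G^2}{n}e^{-3\Lambda}=\frac{48G^2}{e^3n}\le\mu^2. \qquad∎
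$$

**Lemma 4 (Estimation Error).**

$$
\mathbb E\|w_{\ell+1}-\theta\|_2^2\le\left(\frac{42G}{\lambda}\right)^2\frac{s^{3/2}\Lambda^2}{\varepsilon n}.
$$

*Proof.* Put $\Delta=\hat v-\theta$. By (3), each summand of $\Omega$ is $2$-Lipschitz on $[-B,B]$. It also vanishes at zero and is at least $|v_j|$. First-order optimality of $\hat v$, tested against $\theta\in\Theta$, therefore gives

$$
\langle\nabla L(\hat v),\Delta\rangle\le\mu\bigl(\Omega(\theta)-\Omega(\hat v)\bigr)\le2\mu\|\Delta_S\|_1-\mu\|\Delta_{S^c}\|_1=3\mu\|\Delta_S\|_1-\mu\|\Delta\|_1 .
$$

By Lemma 2, the left side is at least $\lambda\|\Delta\|_2^2-Z\|\Delta\|_1$. Using $\|\Delta_S\|_1\le\sqrt s\|\Delta\|_2$ and $\|\Delta\|_1\le\sqrt d\|\Delta\|_2$, we obtain

$$
\lambda\|\Delta\|_2\le3\mu\sqrt s+\sqrt d\,(Z-\mu)_+ .
$$

Lemma 3 and Minkowski's inequality now give $(\mathbb E\|\Delta\|_2^2)^{1/2}\le4\mu\sqrt s/\lambda$.

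Next let $z=\hat v+\zeta$, $w=H_s(z)$ and $I=S\cup\operatorname{supp}(w)$. The vector $w$ is a nearest $s$-sparse vector to $z$, and both $w$ and $\theta$ vanish outside $I$. Hence $\|w-z_I\|_2\le\|\theta-z_I\|_2$, and

$$
\|w-\theta\|_2\le2\|z_I-\theta\|_2\le2\|\Delta\|_2+2\sqrt{2s}\,\|\zeta\|_\infty .
$$

A union bound gives $\mathbb P[\|\zeta\|_\infty>b(\log d+y)]\le e^{-y}$ for $y\ge0$. So $\mathbb E\|\zeta\|_\infty^2\le b^2(\Lambda^2+1)\le2b^2\Lambda^2$, and

$$
(\mathbb E\|w-\theta\|_2^2)^{1/2}\le\frac{8\mu\sqrt s}\lambda+4\sqrt s\,\Lambda b=\left(\frac{40G}\lambda+4C_\theta\right)\sqrt s\,\Lambda\rho .
$$

Finally, $\lambda\le e_1^\top Me_1\le C_1^2$ and $G\ge2C_1^2C_\theta$, so $4C_\theta\le2G/\lambda$. ∎

We now remove the conditioning and pass to regret. The vector $w_\ell-\theta$ is $2s$-sparse, so $|\langle X_{t,k},w_\ell-\theta\rangle|\le\sqrt2\,C_1\|w_\ell-\theta\|_2$ for every arm. In any round $t$ of episode $\ell\ge1$, the greedy choice therefore satisfies

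$$
g_t\le h_\ell:=2\sqrt2\,C_1\|w_\ell-\theta\|_2 .
$$

Lemma 4 with $n=2^{\ell-1}$ gives

$$
\mathbb E\,h_\ell^2\le\frac A{2^\ell},\qquad\text{where}\quad A=\left(\frac{168\,C_1G}{\lambda}\right)^2\frac{s^{3/2}\log^2(ed)}{\varepsilon}. \tag{4}
$$

Episode $0$ is a single round and costs at most $2C_1C_\theta$.

### 5.2 Regret bounds under the Margin Condition

**Assumption 5 (Margin Condition).** $\mathbb P[|\langle X_k-X_{k'},\theta\rangle|\le\kappa]\le C_\kappa\kappa$ for all $k\ne k'$ and all $\kappa>0$.

**Theorem 2 (Regret with the margin condition).** Under Assumptions 1–5, for every $T\ge1$,

$$
\mathcal R(T)\le2C_1C_\theta+\binom K2C_\kappa\,A\,\log_2T .
$$

*Proof.* Let $t$ lie in episode $\ell\ge1$. If $g_t>0$, then some two arms have mean rewards within $h_\ell$ of each other. The contexts $\mathcal X_t$ are independent of $w_\ell$, so

$$
\mathbb E[g_t\mid w_\ell]\le h_\ell\cdot\binom K2C_\kappa h_\ell .
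$$

By (4), each of the episodes $1,\dots,\lfloor\log_2T\rfloor$ contributes at most $\binom K2C_\kappa A$. ∎

If the margin inequality is instead assumed for the positive gap between each arm and the random optimal arm, the union bound has $K$ terms and the regret is linear in $K$.

### 5.3 Regret bounds without the Margin Condition

**Theorem 3 (Regret without the margin condition).** Under Assumptions 1–4, for every $T\ge1$,

$$
\mathcal R(T)\le2C_1C_\theta+4\sqrt{AT}.
$$

*Proof.* By (4), episode $\ell\ge1$ contributes at most $2^\ell\,\mathbb Eh_\ell\le\sqrt{A2^\ell}$. Moreover, $\sum_{1\le\ell\le\log_2T}2^{\ell/2}\le4\sqrt T$. ∎

This completes the proof of the main result.

## 6 Lower Bounds

This section justifies the three corrections in Section 1.1. Nothing above depends on it.

The first two results use the *cube instance*. It has $K=2$, $s=1$, $\theta=e_J$, independent context entries uniform on $[-1,1]$, and rewards in $\{\pm1\}$ with the prescribed mean. Assumptions 1–5 hold with absolute constants, and the optimal arm earns $1/3$ per round on average.

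**Proposition 2 (The printed algorithm).** On the cube instance with $d=2$, $J=1$ and $\varepsilon=\delta=1/4$, PrivateLASSO as printed in Shukla (2024) has regret at least $T/21$ for all large $T$.

*Proof.* We use the notation of Section 3.1 and Algorithm 2 of that paper. Coordinate $1$ is retained only if

$$
\hat\theta^{(1)}_t+\nu>4\lambda_t\Gamma\sqrt{\bar s}+\zeta,\qquad \nu\sim\mathrm{Lap}(2\xi),\quad\zeta\sim\mathrm{Lap}(\xi),
$$

where $|\hat\theta^{(1)}_t|\le C_\theta=1$. The scale $\xi$ is the same in all episodes. For large $T$, the stated parameters satisfy $\xi\ge\log T$ and $\Gamma\ge0$.

The coordinate is therefore discarded whenever $\zeta\ge|\nu|+1$, even if an absolute value is inserted in the test. This event has probability $e^{-1/\xi}/6$, which is at least $1/7$ for large $T$. When it occurs, each action in the episode is independent of the first coordinates of the current contexts and loses $1/3$ on average. ∎

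**Proposition 3 (Dependence on $d$).** If $d\ge2^{T+1}$, every algorithm has regret at least $T/8$ on the cube instance for some $J$.

*Proof.* Draw $J$ uniformly. Let $p\in\mathbb R^d$ be its posterior given the algorithm's randomness and the first $t-1$ rounds. Given that randomness and the contexts, there are at most $2^{t-1}$ histories. Hence $\mathbb E\|p\|_2^2\le\mathbb E\max_jp_j\le2^{t-1}/d\le1/4$. The expected reward in round $t$ is at most

$$
\mathbb E\max_k\langle X_{t,k},p\rangle=\tfrac12\mathbb E|\langle X_{t,1}-X_{t,2},p\rangle|\le\tfrac12\sqrt{\tfrac23\cdot\tfrac14}<\tfrac13-\tfrac18. \qquad∎
$$

So no sublinear bound holds uniformly in $d$. We do not claim that the power of $\log d$ in (4) is optimal.

**Proposition 4 (Dependence on $K$).** Let $K\ge3$ and $T=\binom K2^2$. There are two instances with $d=s=2$, satisfying Assumptions 1–5 with absolute constants, such that every algorithm has regret at least $\binom K2/32$ on one of them.

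*Proof.* Put $\gamma=1/\binom K2$ and $\theta^\pm=(1,\pm\gamma)$. Draw $W$ uniformly from $[-1,1]^2$ and all $a_k,U_k$ uniformly from $[-1,1]$, independently. Choose a uniformly random pair of arms, and overwrite both of their values $a_k$ by one uniform element of $\{\pm3\}$. Set $X_k=W+(a_k,U_k)$, and let rewards lie in $\{\pm10\}$ with the prescribed mean.

This law is bounded and symmetric. The shift $W$ is independent of the ordering of the arms, so $\frac13I\preceq M_k(w)\preceq20I$ for all $k$ and $w$. This gives Assumptions 1–4.

A fixed pair of arms is the chosen one with probability $\gamma$, and its gap is then at most $\kappa$ with probability at most $\kappa/\gamma$. Otherwise one of its values $a_k$ is still uniform, and that probability is at most $\kappa$. So Assumption 5 holds with $C_\kappa=2$.

Under $\theta^+$ and $\theta^-$, the probabilities of the reward $+10$ lie in $[\frac14,\frac34]$ and differ by at most $\gamma/5$. Each round thus adds at most $\frac{16}3(\gamma/5)^2\le\gamma^2/4$ to the Kullback–Leibler divergence. By Pinsker's inequality, the two laws of the history are within total variation distance $1/2$ up to time $T=\gamma^{-2}$.

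Independently of the history, with probability $1/8$ the chosen pair has $a_k=3$ and its two values $U_k$ differ by at least $1$. On this event, the regrets of any action under $\theta^+$ and $\theta^-$ sum to at least $\gamma$. The two total regrets therefore sum to at least $T\gamma/16=\binom K2/16$. ∎

In particular, no bound of order $K\operatorname{polylog}T$ holds under Assumption 5.
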